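# Finite Populations Select a Unique Transitive Equilibrium of the Population Lotto Game

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Artiglio, Youkhana and Nishimura characterized the Nash equilibria of the Population Lotto game. Its continuum of players splits into leagues, inside which play can be undetermined and cyclic. We extend their characterization to any finite number $n\ge2$ of players with arbitrary positive budgets and uniformly random pairings. The equilibrium is then unique, apart from the strategy of a player who wins every match. It is ordered by stochastic dominance, so it has no cycles. Each payoff is within $1/(\sqrt n-1)$ of the population payoff for the same budgets, and the order $n^{-1/2}$ is optimal. Finally, if the empirical budget distributions converge weakly to a distribution on $(0,\infty)$, then the strategies at budgets in its support converge to a single population equilibrium. We characterize this equilibrium and show that it is strongly stochastically transitive.

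## 2 Introduction

The results of a sporting season are usually summarized by a ranking. Yet little in the rules of a sport prevents three teams from training in such a way that each is favored against the next. Artiglio, Youkhana and Nishimura [1] asked whether strategic preparation can explain the rarity of such cycles. In their model each competitor chooses a distribution of performances whose mean is a fixed budget, and then meets a random opponent.

Their main theorem concerns an infinite population and gives half of an explanation. A population is in equilibrium exactly when its aggregate density is non-increasing and is constant across the range of each player's strategy. The players therefore form leagues, and higher leagues always beat lower ones. Inside a league, however, there can be many equilibria, some with cycles. The finite game is also defined in [1], but its league structure is left for future work.

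Our main result is that the cycles occur only in the infinite population. For arbitrary positive budgets and uniformly random pairings we prove the following.

1. For every $n\ge2$ we characterize all Nash equilibria. There is exactly one, except that a player who wins every match may have a choice of strategies (Theorem 5.4). Richer players stochastically dominate poorer ones (Theorem 6.1).
2. The infinite population predicts every payoff to within $1/(\sqrt n-1)$, and this order cannot be improved. We also bound the expected number of upsets across a league boundary (Theorem 7.3).
3. For every limiting budget distribution on $(0,\infty)$, the finite games select one population equilibrium. It is singled out by adding a third condition to the two in [1], and it is transitive (Theorem 8.2).

Section 3 reviews earlier work and section 4 defines the games. Section 5 determines the equilibria of the finite game, and section 6 describes their leagues and transitivity. Section 7 compares the finite and infinite games, section 8 identifies the selected equilibrium, and section 9 discusses extensions.

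## 3 Related Work

With two players the game is the Continuous General Lotto game, solved in [2, 12, 6]. Larger games with equal budgets and rewards based on rank are treated by Myerson [9] and by Nutz and Zhang [11]. Nathaniel and Hassin [10] study a round robin with equal budgets. For unequal budgets, Liu, Ni, Shen, Wang and Zhang [8] analyze the game in which only the highest draw is rewarded. They prove uniqueness on one battlefield when the largest budget is shared.

The closest work on the finite game is by Bulow and Levin [3], who solve a wage competition in which each firm trades rank against spending at a given rate. Once our players' Lagrange multipliers are fixed and positive, their incentives are those of such firms. The piecewise uniform, ordered structure in Lemmas 5.2 and 5.3 is therefore essentially that of [3], and we include a proof that also covers a zero multiplier. Hajiaghayi and Shin [5] obtain finite descriptions of a similar kind for price competition on networks. The uniqueness theorem of [3] does not give ours, because different multipliers might produce the same budgets. Section 9 shows that this does happen when pairings are not uniform. We also use the standard reduction of pairwise constant-sum games to a single zero-sum game [4].

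For the infinite population, the aggregate distribution is the symmetric equilibrium of a gambling contest with a random initial law. Feng and Hobson [13] proved that it exists and is unique when the budgets have finite mean. This settles the League Structure Uniqueness conjecture of [1] in that case, and we borrow their use of integrated distribution functions. Their theorem does not determine individual strategies. That some stochastically ordered population equilibrium exists can be deduced, for finite mean, from Kellerer's Lipschitz martingale kernels [7].

What is new here is uniqueness for given budgets in the finite game, the sharp comparison with the infinite game, and the selection theorem.

## 4 The Multiplayer and Population Lotto Games

A *strategy* with budget $b>0$ is a probability distribution on $[0,\infty)$ with mean $b$. We identify it with its right-continuous distribution function $F$, and write $\bar\sigma(F)$ for the convex hull of its support, with endpoints $\sigma^-$ and $\sigma^+$. For independent $X\sim E$ and $Y\sim F$ let
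$$H(E,F)=P(X>Y)+\tfrac12P(X=Y).$$

The *Multiplayer Lotto game* has $n\ge2$ players with budgets $0<b_1\le\dots\le b_n$. Player $i$ receives
$$H_i=\frac1{n-1}\sum_{j\ne i}H(F_i,F_j).$$
Put $S=\sum_jF_j$ and $S_i=S-F_i$. We call $i$ a *champion* if $H_i=1$. A profile has at most one champion.

In the *Population Lotto game* budgets follow a probability distribution $\mathcal B$ on $(0,\infty)$. A profile is a measurable family $(F_b)$, where $F_b$ is the average strategy of the players with budget $b$. Its aggregate is $G=\int F_b\,d\mathcal B(b)$. It is a Nash equilibrium if $F_b$ maximizes $H(\cdot,G)$ among strategies with budget $b$, for $\mathcal B$-almost every $b$.

In both games a player maximizes $\int\frac12(W(x-)+W(x))\,dF(x)$, where $W$ is $S_i$ or $G$ and $W(0-)=0$. The next lemma is the linear bound of [1, Theorem 5.1], with ties included.

**Lemma 4.1.** *For each $b>0$ there is an affine function $\ell\ge W$ on $[0,\infty)$ such that a strategy $F$ with budget $b$ is optimal if and only if*
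$$W(x-)=\ell(x)\quad\text{for $F$-almost every }x.\tag{1}$$
*Any affine $\ell\ge W$ has non-negative slope, and if it satisfies (1) then $F$ is optimal with payoff $\ell(b)$.*

*Proof.* If $\ell\ge W\ge0$, then its slope is non-negative and every payoff is at most $\ell(b)$, with equality exactly when (1) holds.

Let $V(c)$ be the supremum of $\int W\,dF$ over distributions with mean $c$. Then $V$ is concave and $V\ge W$. Take $\ell$ to be a supporting line of $V$ at $b$. Given $F$ with mean $b$, shift it right by $\epsilon$ and mix it with an atom at $0$ of weight $\epsilon/(b+\epsilon)$. The result has mean $b$ and payoff at least $\frac b{b+\epsilon}\int W\,dF$. So the supremum of the payoffs is $V(b)=\ell(b)$. ∎

We restate the main theorem of [1], with a proof that applies to every $\mathcal B$.

**Theorem 4.2** ([1, Theorem 5.2]). *A population profile is a Nash equilibrium if and only if*

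I. *$G$ is concave on $[0,\infty)$ with $G(0)=0$, and*

II. *$G$ is affine on $\bar\sigma(F_b)$ for $\mathcal B$-almost every $b$.*

*The equilibrium payoff at budget $b$ is $G(b)$.*

*Proof.* Sufficiency and the payoff follow from Lemma 4.1. Conversely, take $W=G$. The concave function $V$ above is non-decreasing, and $G\le V\le1$. In an equilibrium, (1) gives $G(x-)=V(x)$ for $G$-almost every $x$, so $G$ has no atoms. If $G(y)<1$, there are such points $x\ge y$ with $G(x)$ arbitrarily close to $G(y)$, and so $V(y)=G(y)$. Thus $G=V$, which gives I, and (1) then gives II. ∎

We measure the spread of a strategy $F$ with budget $b$ by
$$u_F(x)=\int_0^xF(y)\,dy-(x-b)^+.$$
By Jensen's inequality $u_F\ge0$, and it is positive exactly on $(\sigma^-,\sigma^+)$. Second derivatives will be understood in the sense of distributions. If $G$ is a concave distribution function on $[0,\infty)$ and $\kappa=-G''$ on $(0,\infty)$, then $G(x)=1-\int(t-x)^+d\kappa(t)$. Hence
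$$G(b)-\int G\,dF=\int u_F\,d\kappa.\tag{2}$$

## 5 Nash Equilibria

This section and the next concern the Multiplayer Lotto game.

**Lemma 5.1.** *A Nash equilibrium exists. If $F$ and $\tilde F$ are equilibria, then each $\tilde F_i$ is a best response to $F$.*

*Proof.* For profiles $E$ and $F$ define
$$\Phi(E,F)=\sum_i\sum_{j\ne i}\left(H(E_i,F_j)-\tfrac12\right)=-\Phi(F,E).$$
Since $\Phi(F,F)=0$, the number $\Phi(E,F)/(n-1)$ is the sum over $i$ of the gain from switching alone from $F_i$ to $E_i$. So $F$ is an equilibrium exactly when $\Phi(E,F)\le0$ for all $E$. For two equilibria, antisymmetry forces $\Phi(\tilde F,F)=0$. Each of the gains is non-positive, so each is zero.

For existence, let $P$ be the set of profiles whose means are at most the budgets. It is convex and weakly compact. If $E\in P$ has no atoms, the set $C_E=\{F\in P:\Phi(E,F)\le0\}$ is closed. Given finitely many such profiles $E^k$, the matrix $\Phi(E^k,E^l)$ is antisymmetric. By the minimax theorem, some mixture of them lies in every $C_{E^k}$. By compactness some $F$ lies in all the sets $C_E$. Shift each $F_i$ to the right until its mean is $b_i$, which cannot increase $\Phi(E,F)$.

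Now let $E$ be any profile. Replace $X\sim E_i$ by $\xi X+\epsilon b_iZ$, where $\xi$ is Bernoulli with mean $1-\epsilon$, $Z$ is uniform on $(0,1)$, and all three are independent. The new profile lies in $P$ and has no atoms, and each $H(E_i,F_j)$ falls by at most $\epsilon$. Letting $\epsilon\to0$ gives $\Phi(E,F)\le0$. ∎

Fix an equilibrium and any lines $\ell_i\ge S_i$ satisfying (1). We call the slope $\lambda_i$ of $\ell_i$ the *price* of player $i$, and put $r_i=\ell_i-S_i\ge0$.

**Lemma 5.2.** *There are points $0=x_0<\dots<x_K$ and sets $A_1,\dots,A_K$ of players with positive prices, with $|A_k|\ge2$ and $A_k\ne A_{k+1}$, such that the following hold.*

(a) *Players with positive prices have no atoms in $(0,\infty)$ and no mass above $x_K$.*

(b) *On the "terrace" $(x_{k-1},x_k)$ the function $S$ has a constant slope $s_k$. Each $i\in A_k$ has $r_i=0$ and density $s_k-\lambda_i>0$ there, and no other player has mass there. In particular*
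$$(|A_k|-1)s_k=\sum_{i\in A_k}\lambda_i.\tag{3}$$

(c) *A player has price zero if and only if she is a champion. A champion has no mass in $[0,x_K)$.*

*Proof.* Let $\Lambda=\sum_i\lambda_iF_i$ and $0<a<c$. For independent $X_i\sim F_i$ we compute $\sum_{i\ne j}P(a<X_i<X_j\le c)$ in two ways, using (1). Given $X_i=x\in(a,c]$, the sum over $j$ is
$$S_i(c)-S_i(x)=\lambda_i(c-x)-r_i(c).$$
Given $X_j=x\in(a,c]$, the sum over $i$ is
$$S_j(x-)-S_j(a)=\lambda_j(x-a)+r_j(a).$$
Equating the two results gives
$$\int_{(a,c]}(a+c-2x)\,d\Lambda(x)=\sum_i\big(r_i(a)+r_i(c)\big)\big(F_i(c)-F_i(a)\big)\ge0.\tag{4}$$

An atom of $\Lambda$ at $c$ would make the left side negative for $a$ close to $c$. So $\Lambda$ is continuous on $(0,\infty)$. The left side equals $2\int_a^c\Lambda-(c-a)(\Lambda(a)+\Lambda(c))$. A continuous function that is not concave lies strictly below its chord throughout some open interval, and (4) excludes this. Hence $\Lambda$ is concave.

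At Lebesgue-almost every $x$, all the $F_i$ are differentiable, and every member of $A=\{i:F_i'(x)>0\}$ has $r_i(x)=0$ by (1). For these players $r_i'(x)=0$, that is, $F_i'(x)=S'(x)-\lambda_i$. Summing gives $(|A|-1)S'(x)=\sum_A\lambda_i$. If $|A|\ge2$ this determines every $F_i'(x)$, and if $|A|\le1$ it gives $\Lambda'(x)=0$. So $A$ determines $\Lambda'(x)$, and the monotone function $\Lambda'$ is a step function. Its last value is $0$, because $\Lambda$ is bounded. Let $x_1<\dots<x_K$ be its jumps. This proves (a).

If $\lambda_i=0$ then $\ell_i\ge n-1$, so $i$ is a champion. All other players then have positive prices, and $i$ has no mass below the top $x_K$ of their supports. In every case some player has a positive price, so $K\ge1$.

Let $A_k$ be the set of players with mass in the $k$th terrace. The left side of (4) vanishes when $a$ and $c$ lie in this terrace. Given $i\in A_k$ and a point of the terrace, choose a second point so that $F_i$ has mass between the two. Then (4) shows that $r_i$ vanishes at both. Thus $S-F_i=\ell_i$ on the terrace. Summing over $A_k$ shows that $(|A_k|-1)S$ is affine there with slope $\sum_{A_k}\lambda_i>0$. This gives $|A_k|\ge2$ and (b). Consecutive sets differ because $A_k$ determines $\Lambda'$.

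Finally, a player with positive price shares a terrace with someone else, so she is not a champion. ∎

Let $s(x)=s_k$ on the $k$th terrace and $s(x)=0$ above $x_K$.

**Lemma 5.3.** *We have $s_1\ge\dots\ge s_K$ and $A_{k+1}\not\subseteq A_k$. At most one player has an atom at $0$. A player $i$ who is not a champion is supported on an interval $[\sigma_i^-,\sigma_i^+]$, has density $(s-\lambda_i)^+$ on $(\sigma_i^-,\infty)$, and satisfies*
$$1-F_i(x)=\min\Big\{1,\int_x^\infty(s(y)-\lambda_i)^+dy\Big\}\qquad(x\ge0).\tag{5}$$
*For all players, $b_i\le b_j$ implies $F_i\ge F_j$ and $\lambda_i\ge\lambda_j$. Only player $n$ can be a champion.*

*Proof.* For $1\le k<K$ each $r_i$ is continuous at $x_k$. If $i\in A_k\setminus A_{k+1}$, then $r_i(x_k)=0$ and $r_i$ has slope $\lambda_i-s_{k+1}$ to the right of $x_k$. Therefore
$$s_{k+1}\le\lambda_i<s_k.\tag{6}$$
In the same way $\lambda_j\le s_k$ for $j\in A_{k+1}\setminus A_k$. If some player leaves at $x_k$, then (6) gives $s_{k+1}<s_k$. Otherwise (3) gives
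$$(|A_{k+1}|-1)s_{k+1}=(|A_k|-1)s_k+\sum_{j\in A_{k+1}\setminus A_k}\lambda_j\le(|A_{k+1}|-1)s_k.$$
So $s$ is non-increasing. If $A_{k+1}$ were a proper subset of $A_k$, then (3) and (6) would give the contradiction
$$(|A_k|-1)s_k=(|A_{k+1}|-1)s_{k+1}+\sum_{i\in A_k\setminus A_{k+1}}\lambda_i<(|A_k|-1)s_k.$$

By (6), a player who leaves has $s\le\lambda_i$ from then on, and never returns. If $F_i(0)>0$, then (1) gives $\ell_i(0)=0$, so $S_i(0)=0$ and $r_i(0)=0$. Such a player belongs to $A_1$, since otherwise $\lambda_i\ge s_1$ and she would use no terrace, although $b_i>0$. This proves the statements about atoms, supports and densities, and (5) follows.

By (5), a lower price gives a pointwise smaller distribution function, and different prices give different strategies. Since $b_i=\int_0^\infty(1-F_i)$, the ordering follows for players who are not champions. A champion has price zero and plays above all of them, so she is strictly the richest. ∎

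We can now prove the finite version of Theorem 4.2, together with uniqueness.

**Theorem 5.4.** *Let $n\ge2$ and $0<b_1\le\dots\le b_n$. A profile without a champion is a Nash equilibrium if and only if at most one player has an atom at $0$ and, for every $i$,*

I. *$S-F_i$ is concave on $[0,\infty)$, and*

II. *$S-F_i$ is affine on $\bar\sigma(F_i)$.*

*Either the game has exactly one equilibrium, which has no champion, or player $n$ is a champion in every equilibrium.*

*The second case occurs exactly when $n\ge3$, the game among players $1,\dots,n-1$ falls in the first case, and $b_n\ge x_K+1/(2\lambda_{n-1})$, where $x_K$ and $\lambda_{n-1}$ belong to that smaller game. The equilibria then consist of the equilibrium of the smaller game together with any strategy $F_n$ of budget $b_n$ such that*
$$F_n(x)\le\lambda_{n-1}(x-x_K)^+\quad\text{for all }x.\tag{7}$$

*Proof.* **Characterization.** Under I and II, a supporting line of $S_i$ at $b_i$ agrees with $S_i$ on $\bar\sigma(F_i)$. The function $S_i$ is continuous on $(0,\infty)$, and $S_i(0)=0$ if $F_i$ has an atom at $0$. So (1) holds. Conversely, in an equilibrium without a champion, Lemma 5.3 shows that $S_i$ has slope $s\ge\lambda_i$ below $\sigma_i^-$, slope $\lambda_i$ on the support, and slope $s\le\lambda_i$ above it. As $s$ is non-increasing, I and II hold.

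**Uniqueness.** Let $F$ and $\tilde F$ be equilibria, with lines $\ell_i$ and $\tilde\ell_i$. By Lemma 5.1, both lines satisfy their equality (1) under both $F_i$ and $\tilde F_i$. So $\frac12(F+\tilde F)$ is an equilibrium with lines $\frac12(\ell_i+\tilde\ell_i)$. Apply Lemmas 5.2 and 5.3 to it. In this step, terraces, supports and atoms refer to this average, and $i,j$ range over its non-champions.

On the $k$th terrace $r_i+\tilde r_i=0$ for $i\in A_k$, so both terms vanish. Summing over $A_k$ as in Lemma 5.2 shows that $S$ and $\tilde S$ are both affine there. Put $D_i=F_i-\tilde F_i$ and $\Delta=\sum_iD_i$. Then $\Delta$ is continuous on $[0,x_K]$ and affine on each terrace. Let $c_k$ be the jump in its slope at $x_k$. On the support of $i$ we have
$$D_i=\Delta-(\ell_i-\tilde\ell_i).$$
Also $D_i(\sigma_i^+)=0$, and $D_i$ has integral zero over the support because the two strategies have the same mean. If $j$ has no atom, then $D_j(\sigma_j^-)=0$ as well, and two integrations by parts give
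$$0=-2\int D_j\,dx=\sum_{\sigma_j^-<x_m<\sigma_j^+}(x_m-\sigma_j^-)(\sigma_j^+-x_m)\,c_m.\tag{8}$$

We show by downward induction on $k$ that $c_k=0$ whenever $x_k$ is interior to some support. Let $j$ be the largest index in $A_k$. Some member of $A_k$ has support extending beyond $x_k$. Some member has support starting at $x_{k-1}$, since $k=1$ or $A_k\not\subseteq A_{k-1}$. The ordering in Lemma 5.3 therefore gives $\sigma_j^-=x_{k-1}$ and $\sigma_j^+>x_k$. Player $j$ has no atom, for otherwise all members of $A_k$ would have one. So (8) applies. Its first term is a positive multiple of $c_k$, and any other terms vanish by induction. Hence $c_k=0$.

Each $D_i$ is now affine on the support of $i$, vanishes at its right endpoint, and has integral zero. Thus $D_i=0$. If the average has no champion, then $F=\tilde F$. If it has one, both of her prices are zero, so she is a champion in $F$ and in $\tilde F$. With Lemma 5.1 this proves the dichotomy.

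**The champion.** Suppose that $n$ is a champion. Then $n\ge3$, since $|A_1|\ge2$. Deleting her preserves the inequalities $S_i\le\ell_i$ and the equalities (1) for the others. So they play an equilibrium of the smaller game, with positive prices and hence with no champion. Their lines are determined by their supports, which are nondegenerate intervals. The support of player $n-1$ ends at $x_K$, so $\ell_{n-1}(x_K)=n-2$, and $S_{n-1}\le\ell_{n-1}$ gives (7).

Conversely, suppose that the smaller game has no champion, and add a strategy satisfying (7) to its equilibrium. Player $n$ wins every match. The other players' lines remain valid, since $\ell_i(x_K)\ge n-2$ and $\lambda_i\ge\lambda_{n-1}$. Finally, (7) forces $b_n\ge x_K+1/(2\lambda_{n-1})$, and for every such budget the uniform distribution $U(x_K,2b_n-x_K)$ satisfies (7). ∎

**Definition 5.5 (Regular equilibrium).** The *regular* equilibrium is the one in which the champion, if there is one, plays $U(x_K,2b_n-x_K)$.

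All equilibria have the same pairwise winning probabilities as the regular one. In the regular equilibrium a champion's density is at most $\lambda_{n-1}$. So $S$ is concave, and conditions I and II of Theorem 5.4 hold for every player. Each $F_i$ is also concave on $[\sigma_i^-,\infty)$. Condition II and Jensen's inequality give
$$(n-1)H_i=S(b_i)-F_i(b_i),\qquad \tfrac12\le F_i(b_i)\le1.\tag{9}$$

For example, the budgets $(\frac34,2,3)$ have the unique equilibrium
$$F_1=0.5\,\delta_0+0.3\,U(0,1)+0.2\,U(1,5),\quad F_2=0.4\,U(0,1)+0.6\,U(1,5),\quad F_3=U(1,5),$$
with prices $(0.4,0.3,0.2)$.

## 6 Leagues and Transitivity

A family of strategies is *strongly stochastically transitive* if $H(F_j,F_i)\ge\frac12$ and $H(F_k,F_j)\ge\frac12$ imply
$$H(F_k,F_i)\ge\max\{H(F_j,F_i),H(F_k,F_j)\}.$$
This is the strongest notion of transitivity considered in [1], where even the sub-population consistent equilibria can fail it.

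**Theorem 6.1.** *In every Nash equilibrium of the Multiplayer Lotto game, players with equal budgets use the same strategy. If $b_j>b_i$, then $F_j$ stochastically dominates $F_i$ and $H(F_j,F_i)>\frac12$. The strategies are strongly stochastically transitive.*

*Proof.* Equality and dominance come from Lemma 5.3. Let $b_j>b_i$, let $Q_j\ge Q_i$ be the quantile functions, and let $Z,Z'$ be independent and uniform on $(0,1)$. Then
$$2H(F_j,F_i)-1=\mathbb E\,\mathrm{sign}(Q_j(Z')-Q_i(Z))\ge\mathbb E\,\mathrm{sign}(Q_i(Z')-Q_i(Z))=0.$$
Choose $x$ with $F_j(x)<F_i(x)$. When $F_j(x)<Z'<Z<F_i(x)$, the first sign is $1$ and the second is at most $0$. So the inequality is strict.

The hypotheses of transitivity now give $b_i\le b_j\le b_k$. The conclusion follows because, under stochastic dominance, $H$ increases in its first argument and decreases in its second. ∎

Exact leagues, on the other hand, are exceptional in a finite population.

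**Corollary 6.2.** *Let $1\le m\le n-2$. If in an equilibrium the players $m+1,\dots,n$ always beat the players $1,\dots,m$, then $b_{m+1}=b_{m+2}$.*

*Proof.* The support of player $m+1$ starts at some $x_k\ge\sigma_m^+>0$. The set $A_{k+1}$ contains another player $j>m+1$, whose support must also start at $x_k$. Thus $\int_{x_k}^\infty(s-\lambda)^+=1$ for both $\lambda=\lambda_{m+1}$ and $\lambda=\lambda_j$. These prices are therefore equal, and (5) gives $b_j=b_{m+1}$. ∎

## 7 Nash Equilibria of Large Populations

We next show that the leagues of the infinite game survive approximately. The following identity is used here and in section 8.

**Lemma 7.1.** *Let $D$ be locally a difference of concave functions on an open interval, and suppose that its right derivative $D'$ is integrable on the interval. Let $v'=D$ and*
$$J=\tfrac12D^2-vD'.$$
*Then $dJ=-v\,D''$. If $v\to0$ at a finite endpoint $e$, and $J$ has a limit in $[-\infty,\infty]$ there, then this limit equals that of $\frac12D^2$.*

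*Proof.* The first statement is the product rule. Since $D'$ is integrable, $D$ has a finite limit at $e$, and so $|v(x)|\le C|x-e|$. A nonzero limit of $vD'$ would give $|D'(x)|\ge c/|x-e|$ near $e$ for some $c>0$, contradicting integrability. ∎

For a population profile write $u_b=u_{F_b}$ and
$$u(x)=\int u_b(x)\,d\mathcal B(b)=\int_0^x\big(G(y)-\mathcal B((0,y])\big)dy.$$

**Lemma 7.2.** *Let $G^*$ be the aggregate of a population equilibrium for $\mathcal B$. Let $G$ be the aggregate of any profile for $\mathcal B$, and suppose that $G$ is concave on $[0,\infty)$. Then*
$$\sup_x|G(x)-G^*(x)|^2\le2\gamma,\qquad\text{where }\gamma=\int G\,d\mathcal B-\tfrac12.$$
*In particular, $G^*$ is determined by $\mathcal B$.*

*Proof.* Let $\kappa=-G''$, and mark the corresponding objects for $G^*$ by a star. Since $\int G\,dG=\frac12+\frac12G(0)^2$, equation (2) gives
$$\gamma=\tfrac12G(0)^2+\int u\,d\kappa.\tag{10}$$
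Theorem 4.2 gives $u^*\kappa^*=0$. Apply Lemma 7.1 on $(0,\infty)$ with $D=G-G^*$ and $v=u-u^*$. We obtain
$$dJ=u\,d\kappa-u\,d\kappa^*-u^*d\kappa.\tag{11}$$
The first measure is finite, so $J$ has a limit at $0$, which must be $\frac12G(0)^2$. Hence $J\le\gamma$ everywhere.

The function $|D|$ attains its maximum at some $x\ge0$. If $x=0$, the claim follows from (10). If $x>0$, one of the one-sided derivatives of $D$ at $x$ is non-negative and the other is non-positive. So $vD'\le0$ for one of them, and
$$\tfrac12D(x)^2\le\max\{J(x-),J(x)\}\le\gamma.$$
If $G$ also comes from an equilibrium, then $\gamma=0$ by (10). ∎

**Theorem 7.3.** *Take any $n\ge2$ and any positive budgets. Let $G=S/n$ come from the regular equilibrium, and let $G^*$ be the population aggregate for $\mathcal B=\frac1n\sum_i\delta_{b_i}$.*

(a) *We have*
$$\sup_x|G(x)-G^*(x)|\le\frac1{\sqrt n},\qquad \max_i|H_i-G^*(b_i)|\le\frac1{\sqrt n-1}.$$

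(b) *Suppose that the density of $G^*$ drops from $g^-$ to $g^+<g^-$ at $x$. In a full round robin, the expected number of wins by players with budgets below $x$ over players with budgets above $x$ is at most*
$$\frac n2\cdot\frac{g^-}{g^--g^+}.$$

(c) *For $b_i=i-\frac12$ and all sufficiently large $n$, both quantities in (a) are at least $1/(400\sqrt n)$.*

*Proof.* (a) Since $\sum_iH_i=n/2$, equation (9) gives $\sum_iS(b_i)\le n(n+1)/2$. Therefore
$$\gamma\le\frac1{2n},\tag{12}$$
and Lemma 7.2 gives the first bound. By (9) again,
$$(n-1)\big(H_i-G^*(b_i)\big)=n\big(G(b_i)-G^*(b_i)\big)+\big(G^*(b_i)-F_i(b_i)\big).\tag{13}$$
The right side is at most $\sqrt n+1$ in absolute value, which gives the second bound.

(b) There are finitely many budgets. So by Theorem 4.2, $G^*$ is piecewise affine with bounded support, and each population strategy is atomless and lies on one side of $x$. Thus $u^*(x)=0$, and exactly $m=nG^*(x)$ players have budgets below $x$. These players share $m(m-1)/2$ wins among themselves. By (9), the expected number $N$ of their other wins is at most $\sum_{i\le m}S(b_i)-m^2/2$.

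Apply (2) to their population strategies, and then integrate by parts:
$$\frac N{n^2}\le\int_{(0,x)}u^*d\kappa+\int_0^x(G-G^*)\,dG^*=\int_{(0,x)}u^*d\kappa+\int_{(0,x)}u\,d\kappa^*+u(x)g^-.$$
Here $J$ vanishes far to the right, so (10) and (11) give $\int u^*d\kappa+\int u\,d\kappa^*=\gamma$. As $\kappa^*(\{x\})=g^--g^+$, the display is at most $\gamma g^-/(g^--g^+)$. Now use (12).

(c) The calculation is in the appendix. ∎

## 8 Selection Inside a League

Fix any budget distribution $\mathcal B$ on $(0,\infty)$, and let $\operatorname{supp}\mathcal B$ be its support in $(0,\infty)$. By Lemma 7.2, all population equilibria have the same function $u$, and so the same open set $\Omega=\{u>0\}$. The aggregate is affine on each component of $\Omega$, and conditions I and II of Theorem 4.2 do not say how the players divide it there. We add a third condition.

III. *There is a non-negative measure $\nu$ on $\Omega$ with $\int u\,d\nu<\infty$ such that, for $\mathcal B$-almost every $b$,*
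$$F_b''+\nu\ge0\quad\text{and}\quad u_b\cdot(F_b''+\nu)=0\qquad\text{on }\Omega.$$

If $\psi''=-\nu$, this says that $\psi-F_b$ is concave on each component of $\Omega$ and affine inside $\bar\sigma(F_b)$. These are the conditions of Theorem 5.4 with $\psi$ in place of $S$.

**Lemma 8.1.** *Two population equilibria for $\mathcal B$ that satisfy III agree for $\mathcal B$-almost every $b$.*

*Proof.* Call them $(F_b)$ and $(\tilde F_b)$, with measures $\nu$ and $\tilde\nu$. Statements about $b$ below hold $\mathcal B$-almost everywhere.

The functions $u_b$ and $\tilde u_b$ vanish on a countable dense subset of the complement of $\Omega$, and hence on the whole complement. So both strategies equal $\delta_b$ if $b\notin\Omega$, and both are supported in $[p,q]$ if $b$ lies in a component $(p,q)$ of $\Omega$.

Fix such a component. It is bounded, for otherwise the aggregate would equal $1$ on $(p,\infty)$, and $u$ would vanish there. The strategies with $b\in(p,q)$ have no atoms at $p$ or $q$, because the aggregate has none. Players with other budgets contribute nothing to $u$ on $(p,q)$. Hence $v_b=u_b-\tilde u_b$ satisfies
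$$\int_{(p,q)}v_b(x)\,d\mathcal B(b)=0\qquad(p<x<q).\tag{14}$$
Moreover $\iint|v_b|\,d(\nu+\tilde\nu)\,d\mathcal B\le2\int u\,d(\nu+\tilde\nu)<\infty$, which justifies the uses of Fubini's theorem below.

For $b\in(p,q)$, condition III lets us apply Lemma 7.1 to $D_b=F_b-\tilde F_b$ and $v_b$. Both functions tend to zero at $p$ and $q$. Using III to expand $-v_bD_b''$, we find
$$dJ_b=\eta_b+v_b\cdot(\nu-\tilde\nu),\qquad \eta_b=\tilde u_b\cdot(F_b''+\nu)+u_b\cdot(\tilde F_b''+\tilde\nu)\ge0.$$
This is a non-negative measure plus a finite one. So $J_b$ has limits at both endpoints, and by Lemma 7.1 they are zero. The total mass of $\eta_b$ is therefore $-\int v_b\,d(\nu-\tilde\nu)$, whose integral over $b$ is zero by (14). It follows that $\eta_b=0$ and
$$J_b(x)=\int_{(p,x]}v_b\,d(\nu-\tilde\nu).$$
By (14) again, $\int_{(p,q)}J_b(x)\,d\mathcal B(b)=0$ for every $x\in(p,q)$. On the other hand, integration by parts gives
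$$\int_p^qJ_b\,dx=\int_p^q\left(\tfrac12D_b^2-v_bD_b'\right)dx=\tfrac32\int_p^qD_b^2\,dx.$$
Integrating over $b$ shows that $D_b=0$. ∎

**Theorem 8.2.** *For every probability distribution $\mathcal B$ on $(0,\infty)$ there is a population equilibrium $(F_b^*)_{b\in\operatorname{supp}\mathcal B}$ with the following properties.*

(a) *Up to a $\mathcal B$-null set of budgets, it is the only equilibrium that satisfies III.*

(b) *It is stochastically increasing in $b$ and strongly stochastically transitive.*

(c) *Take any sequence of Multiplayer Lotto games with $n\to\infty$ whose empirical budget distributions $\mathcal B_n$ converge weakly to $\mathcal B$, and any equilibria $F^n$ of these games. If the budget of player $i_n$ tends to $b\in\operatorname{supp}\mathcal B$, then $F^n_{i_n}\to F_b^*$ weakly.*

*Proof.* Sequences as in (c) exist for every $\mathcal B$. Fix one. By Theorem 6.1, two players in the same game satisfy
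$$\int_0^\infty|F_i-F_j|\,dx=|b_i-b_j|.\tag{15}$$
Every neighborhood of a point of $\operatorname{supp}\mathcal B$ eventually contains the budget of a player who is not a champion. By (15) it therefore suffices to treat regular equilibria. Let $G_n$ be the aggregate $S/n$ of the game with $n$ players.

**Compactness.** Distributions with bounded means are tight, and their weak convergence is equivalent to local $L^1$ convergence of the distribution functions. Use a diagonal argument on a countable dense subset of $\operatorname{supp}\mathcal B$, followed by (15). Along a subsequence we obtain distributions $F_b$ such that $F^n_{i_n}\to F_b$ whenever the budgets tend to $b\in\operatorname{supp}\mathcal B$.

This family is stochastically increasing and satisfies $\int|F_b-F_c|\le|b-c|$. So the mean $m_b$ of $F_b$ is continuous in $b$, and $m_b\le b$ by Fatou's lemma. Choose random budgets with laws $\mathcal B_n$ that converge almost surely. Dominated convergence shows that $G_n$ converges weakly to $G=\int F_b\,d\mathcal B$. Each $G_n$ is concave. Hence so is $G$, and the convergence is locally uniform on $(0,\infty)$.

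**The limit is an equilibrium.** Passing to the limit in (12) and applying Jensen's inequality gives
$$\tfrac12\ge\int G(b)\,d\mathcal B(b)\ge\int G(m_b)\,d\mathcal B(b)\ge\int G\,dG=\tfrac12+\tfrac12G(0)^2.$$
So $G(0)=0$, and $G(b)=G(m_b)=\int G\,dF_b$ for almost every $b$. If such a budget has $m_b<b$, concavity forces $G(m_b)=1$. Then $F_b$ is concentrated on $\{G=1\}$. This set is $G$-null, so such budgets form a $\mathcal B$-null set. By continuity, $m_b=b$ throughout $\operatorname{supp}\mathcal B$. Almost every $F_b$ earns $G(b)$, which is the most possible against a concave $G$.

**The limit satisfies III.** Let $\nu_n=-nG_n''$, and let $u_n$ be the function $u$ of the game with $n$ players. Then $u_n\to u$ locally uniformly, and $\int u_n\,d\nu_n\le\frac12$ by (10) and (12). The measures $\nu_n$ are thus bounded on compact subsets of $\Omega$. Along a further subsequence they converge vaguely on $\Omega$ to a measure $\nu$ with $\int u\,d\nu\le\frac12$.

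Conditions I and II of Theorem 5.4 say that $(F^n_{i_n})''+\nu_n\ge0$, with equality inside $\bar\sigma(F^n_{i_n})$. Each compact subset of the interior of $\bar\sigma(F_b)$ eventually lies inside that interval. Taking limits in the sense of distributions gives III.

**Conclusion.** By Lemma 8.1, any two limits obtained in this way, from any sequences of games, agree for almost every $b$. By continuity they agree on $\operatorname{supp}\mathcal B$. This defines $F_b^*$ and proves (a) and (c). The proof of transitivity in Theorem 6.1 used only stochastic ordering by budgets, so it gives (b). ∎

For example, let half of the population have budget $1-t$ and half have budget $1+t$, where $0<t<\frac12$. There is one league, with aggregate $U(0,2)$. In the selected equilibrium the richer players use $U(2t,2)$. The poorer players use density $1$ on $(0,2t)$ and density $1-\frac1{2-2t}$ on $(2t,2)$. Condition III holds with $\nu=\delta_{2t}/(2-2t)$. In the sub-population consistent equilibrium of [1] the poorer players use $U(0,2-2t)$, so that equilibrium is not a limit of finite games.

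## 9 Conclusion and Future Work

In the Lotto model with uniformly random pairings, strategic allocation rules out cycles altogether. Every finite population has a unique table of equilibrium winning probabilities, and the table is strongly stochastically transitive. The leagues of [1] describe large populations up to the errors in Theorem 7.3, and condition III determines the limiting play inside them.

Uniform pairings cannot simply be dropped. Suppose that players with budgets $1$ and $3$ each meet only a third player, who has budget $\frac32$ and meets them equally often. Let the first two play $U(0,2)$ and $U(2,4)$, and let the third play
$$\left(2t-\tfrac12\right)\delta_0+\left(\tfrac32-3t\right)U(0,2)+t\,U(2,4).$$
By Lemma 4.1 this is an equilibrium for every $t\in[\frac14,\frac38]$, and the richest player wins with probability $1-t/2$. It would be interesting to know which networks have unique payoffs for all budgets. Another open question is the rate at which individual strategies converge in Theorem 8.2.

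## Appendix

### Calculations for Theorem 7.3(c)

Let $b_i=i-\frac12$. The strategies $U(i-1,i)$ form a population equilibrium, so $nG^*(x)=\min(x,n)$. Put
$$h=1+\sup_{0\le x\le n}|S(x)-x|,\qquad \nu=-S''.$$
By part (a), $1\le h\le1+\sqrt n$. We estimate the mass of $\nu$ on $(n/8,7n/8)$ from both sides, for large $n$.

Comparing the concave function $S$ with its chords on $[0,n/8]$ and $[7n/8,n]$ shows that its slope on $(n/8,7n/8)$ lies between $1-16h/n$ and $1+8h/n$. Hence
$$\nu\big((n/8,7n/8)\big)\le24h/n.\tag{16}$$

There are at least $n/2-1$ players with $b_i\in[n/4,3n/4]$. For each of them put $d_i=b_i-\sigma_i^-$. By Lemma 5.3 they have no atoms. Concavity of $F_i$ and (9) give $F_i(\sigma_i^-+t)\ge t/(2d_i)$ for $0\le t\le d_i$. Integrating twice, $\int_0^nu_{F_i}\ge d_i^2/12$.

For $0\le y\le n$, the number of budgets in $(0,y]$ is within $\frac12$ of $y$. So $\sum_iu_{F_i}(x)\le hx$ on $[0,n]$, and therefore $\sum d_i^2\le6hn^2$. Put $R=\sqrt{48hn}$. At most $n/8$ of these players have $d_i>R$, so at least $n/4$ have $d_i\le R$.

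For each of the latter, the right derivative of $F_i$ is at least $1/(2d_i)$ at $\sigma_i^-$. It is at most $1/(4d_i)$ at $\sigma_i^-+4d_i$, because the density is non-increasing and has total mass one. Since $F_i''+\nu\ge0$, it follows that
$$\nu\big((b_i-R,\,b_i+3R]\big)\ge\frac1{4d_i}\ge\frac1{4R}.$$
As $R=O(n^{3/4})$, these intervals lie in $(n/8,7n/8)$. Each point belongs to at most $4R+1\le5R$ of them. Thus
$$\nu\big((n/8,7n/8)\big)\ge\frac n4\cdot\frac1{4R}\cdot\frac1{5R}=\frac1{3840\,h}.$$
With (16) this gives $h^2\ge n/92160$, and so $h\ge\sqrt n/304$.

We have $\sup|G-G^*|\ge(h-1)/n$. Since $S$ is monotone and the budgets are one unit apart, $\max_i|S(b_i)-b_i|\ge h-2$. Equation (13) then gives $\max_i|H_i-G^*(b_i)|\ge(h-3)/(n-1)$. Both bounds exceed $1/(400\sqrt n)$ for large $n$. ∎
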